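# Contraction of Relative Entropy from Intersecting Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate filter is useful only if the process it tracks forgets old errors. Boyen and Koller based their analysis of such filters on a contraction theorem: if every two rows of a transition matrix overlap in mass at least $\gamma$, then one transition multiplies relative entropy by at most $1-\gamma$. We prove this theorem from two facts: closed intervals that meet in pairs have a common point, and the logarithm is concave. The proof uses no integral representation, auxiliary process, reduction to two states, or data processing inequality. We then derive their results on compound processes and on monitoring. For compound processes, the rate $(\gamma/r)^q$ improves to $\gamma^q$.

## 1 Introduction

To monitor a partially observed process, one maintains a *belief state*, the distribution of the current state given the observations so far. In a large system this distribution is too big to store. Boyen and Koller [2] proposed replacing it by a compact approximation after every step, and showed that the expected error stays bounded for all time.

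Their main result, from which this guarantee follows, is that a stochastic transition *contracts* relative entropy [2, Theorem 3]. The inequality had been obtained earlier by Cohen et al. [5], and it now has several proofs.

All of these proofs face the same obstacle. If the rows of the transition matrix share one common portion of mass $\gamma$, then with probability $\gamma$ the process forgets where it started, and the result is easy. But the hypothesis says only that each *pair* of rows shares such a portion. Existing proofs deal with this by reducing the problem to a simpler divergence or to a simpler pair of distributions, or by building a transition that behaves like the easy case.

We observe that the rows need not share a portion at all. It is enough for them to have portions that agree on a *single number*, the weighted sum of the log-likelihood ratio. For one real number, pairwise agreement implies common agreement. After that, the theorem is one application of Jensen's inequality.

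Section 3 contains the whole proof. Sections 4 and 5 derive the remaining theorems of [2], and Section 6 compares the proof with earlier ones.

## 2 Basic framework

All state spaces are finite. Let $Q$ be a stochastic matrix whose rows are indexed by *anterior* states $i$ and whose columns are indexed by *ulterior* states $j$. The two spaces may differ. Given anterior distributions $\varphi$ and $\psi$, we write $\varphi'=\varphi Q$ and $\psi'=\psi Q$.

**Definition 1** The *relative entropy* of $\varphi$ to $\psi$ is

$$D[\varphi\|\psi]=\sum_i\varphi_i\ln\frac{\varphi_i}{\psi_i}.$$

Terms with $\varphi_i=0$ vanish, and terms with $\varphi_i>0=\psi_i$ are infinite. We take $0\cdot\infty=0$. □

**Definition 2** The *minimal mixing rate* of $Q$ is

$$\gamma_Q=\min_{i,k}\sum_j\min(Q_{ij},Q_{kj}).\quad\square$$

The quantity $1-\gamma_Q$ is Dobrushin's contraction coefficient [7].

## 3 Contraction in one step

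Suppose each ulterior state carries a real value. We would like to cut mass $\gamma$ out of every row in such a way that all the cuts have the same total value. The next lemma says that this is always possible.

**Lemma 1** *Let $0\le\gamma\le\gamma_Q$, and let $(s_j)$ be real numbers. There are a real number $c$ and a matrix $R$, with $0\le R_{ij}\le Q_{ij}$, such that for every $i$,*

$$\sum_jR_{ij}=\gamma\qquad\text{and}\qquad\sum_jR_{ij}s_j=c.$$

**Proof** A *piece* of row $i$ is a vector $u$ with $0\le u_j\le Q_{ij}$ and $\sum_ju_j=\gamma$. Its *score* is $\sum_ju_js_j$. The pieces of a row form a compact convex set, so their scores form a closed interval. Any two rows have a common piece, namely their entrywise minimum scaled down to mass $\gamma$. Hence the intervals meet in pairs, and the largest left endpoint $c$ belongs to all of them. Let row $i$ of $R$ be a piece of row $i$ with score $c$. ∎

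Since every row of $R$ has the same score, the average score is the same under $\varphi$ as under $\psi$. Exchanging one average for the other is the key step in the main theorem.

**Theorem 2** *For all $Q$, $\varphi$ and $\psi$,*

$$D[\varphi'\|\psi']\le(1-\gamma_Q)\,D[\varphi\|\psi].$$

**Proof** Put $\gamma=\gamma_Q$, and suppose first that $\varphi,\psi,\varphi',\psi'$ are strictly positive. Let $t_j=\varphi'_j/\psi'_j$. Take $R$ from Lemma 1 with $s_j=\ln t_j$, and let $S=Q-R$, a non-negative matrix with row sums $1-\gamma$. Then

$$
\begin{aligned}
D[\varphi'\|\psi']-(1-\gamma)D[\varphi\|\psi]
&=\sum_{i,j}\varphi_iR_{ij}\ln t_j+\sum_{i,j}\varphi_iS_{ij}\ln\frac{\psi_it_j}{\varphi_i}\\
&=\sum_{i,j}\psi_iR_{ij}\ln t_j+\sum_{i,j}\varphi_iS_{ij}\ln\frac{\psi_it_j}{\varphi_i}\\
&\le\ln\sum_{i,j}\psi_i(R_{ij}+S_{ij})\,t_j\;=\;\ln\sum_j\varphi'_j\;=\;0.
\end{aligned}
$$

The first line expands the definitions. The second holds because the first sum equals $c$ with either weighting. The third is Jensen's inequality, since the weights $\psi_iR_{ij}$ and $\varphi_iS_{ij}$ have total mass $\gamma+(1-\gamma)=1$.

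Zero entries cause no trouble. If $D[\varphi\|\psi]=\infty$, the claim is trivial unless $\gamma=1$, in which case all rows coincide and $\varphi'=\psi'$. Otherwise, discard the states where $\psi$ or $\psi'$ vanishes. This changes neither divergence and cannot lower the mixing rate. Both divergences are now continuous in $\varphi$, so the positive case suffices. ∎

A small example shows what the lemma does. Consider a process on three states that always moves to one of the other two states, each with probability $1/2$. Here $\gamma_Q=1/2$, although no state is reachable from all three. If $s_1<s_2<s_3$, the three intervals are

$$\tfrac12[s_2,s_3],\qquad\tfrac12[s_1,s_3],\qquad\tfrac12[s_1,s_2],$$

and their common point is $s_2/2$. Rows 1 and 3 attain this score by moving to state 2. Row 2 cannot reach state 2, but it attains the same score with a mixture of states 1 and 3.

## 4 Compound processes

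The mixing rate of a system with many components is typically tiny. A much better rate is available when $\psi$ is a product distribution, as it is in a factored filter.

Let $X=(X_1,\dots,X_L)$ be the anterior state and $Y=(Y_1,\dots,Y_L)$ the ulterior state. Given $X$, the $Y_l$ are independent, and $Y_l$ is drawn from a transition matrix $T_l$ that reads only $X_{A_l}=(X_k)_{k\in A_l}$. Let $\gamma_l$ be the mixing rate of $T_l$.

Intuitively, subprocess $l$ discards what it read with probability $\gamma_l$, and $X_k$ is forgotten when all of its readers discard it. The proof makes this precise by combining the peeling argument of Evans and Schulman [8], as presented by Polyanskiy and Wu [10], with the usual proof of Shearer's inequality [4].

**Theorem 3** *Let $\varphi$ be arbitrary, and let $X_1,\dots,X_L$ be independent under $\psi$. Then*

$$D[\varphi'\|\psi']\le(1-\gamma^*)\,D[\varphi\|\psi],\qquad\text{where}\quad\gamma^*=\min_k\prod_{l:\,k\in A_l}\gamma_l .$$

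**Proof** We may assume $D[\varphi\|\psi]<\infty$, since the infinite case is trivial unless $\gamma^*=1$, and then $Y$ does not depend on $X$.

For a list $V$ of variables, let $\Delta(V)$ be the relative entropy of its law under $\varphi$ to its law under $\psi$. Let $\Delta(U\mid V)$ be the conditional version, averaged under $\varphi$. The chain rule [6, ch. 2] states that $\Delta(U,V)=\Delta(V)+\Delta(U\mid V)$. All these quantities are at most $\Delta(X,Y)=\Delta(X)<\infty$.

Fix $l$ and a set $B$ of indices, and let $V=(X_B,Y_{l+1},\dots,Y_L)$. Under both $\varphi$ and $\psi$, conditionally on $V$, the variable $Y_l$ is obtained from $X_{A_l}$ through $T_l$. So Theorem 2 gives $\Delta(Y_l\mid V)\le(1-\gamma_l)\Delta(X_{A_l}\mid V)$. Adding $\Delta(V)$, we get

$$\Delta(V,Y_l)\le\gamma_l\,\Delta(V)+(1-\gamma_l)\,\Delta(V,X_{A_l}).$$

Apply this for $l=1,\dots,L$ in turn, starting from $B=\emptyset$. The result is

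$$\Delta(Y)\le E_B[\Delta(X_B)],$$

where $B$ is now the union of a random family of the sets $A_l$, each included independently with probability $1-\gamma_l$. In particular, $P[k\in B]\le1-\gamma^*$ for every $k$.

As $\psi$ is a product, for $k\notin C$ we have

$$\Delta(X_k\mid X_C)=-E_\varphi[\ln\psi(X_k)]-H_\varphi(X_k\mid X_C),$$

where $H$ is Shannon entropy. Conditioning reduces entropy, so this quantity is non-decreasing in $C$. Put $\delta_k=\Delta(X_k\mid X_1,\dots,X_{k-1})\ge0$. The chain rule then gives $\Delta(X_B)\le\sum_{k\in B}\delta_k$ and $\Delta(X)=\sum_k\delta_k$. Therefore

$$\Delta(Y)\le\sum_kP[k\in B]\,\delta_k\le(1-\gamma^*)\,\Delta(X).\quad∎$$

For independent subprocesses, $A_l=\{l\}$ and $\gamma^*=\min_l\gamma_l$, which is Theorem 4 of [2].

More generally, suppose that every $\gamma_l\ge\gamma$, and that each subprocess depends on at most $r$ subprocesses and influences at most $q$. (As in the calculations of [2], these counts include the dependence of a subprocess on itself.) Then $\gamma^*\ge\gamma^q\ge(\gamma/r)^q$. This gives Theorem 5 of [2], and shows that its factor $r$ is unnecessary.

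The rate $\gamma^*$ can be attained. Let $Y_l$ be a blank symbol with probability $\gamma_l$ and a copy of $X_{A_l}$ otherwise. Let $\varphi$ be a product that differs from $\psi$ only in a coordinate $k$ achieving the minimum. Then $Y$ reveals $X_k$ with probability $1-\gamma^*$, and everything else it reveals has the same law under $\varphi$ and $\psi$. So equality holds.

## 5 Approximate monitoring

We now return to the filter. A hidden state evolves by a transition matrix $T$, and at each time emits a response whose law depends only on the current state. Let $\sigma_t$ be the true belief state given the responses through time $t$.

The filter holds a compact belief state $\tilde\sigma_t$. It propagates $\tilde\sigma_t$ through $T$ and conditions on the next response, obtaining $\hat\sigma_{t+1}$, which it then approximates by $\tilde\sigma_{t+1}$. It starts from $\hat\sigma_0=\sigma_0$. We measure the quality of the approximation as in [2].

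**Definition 3** The scheme *incurs error* $\varepsilon$ if, at every time and for every response history of positive probability,

$$D[\sigma_t\|\tilde\sigma_t]\le D[\sigma_t\|\hat\sigma_t]+\varepsilon.\quad\square$$

Each step adds at most $\varepsilon$ to the error, while the transition removes a fixed fraction of it. The following is Theorem 6 of [2], with their argument.

**Theorem 4** *Let $\gamma$ be the mixing rate of $T$. If $T$ is compound and every $\tilde\sigma_t$ is a product, $\gamma$ may instead be the rate $\gamma^*$ of Theorem 3. If $\gamma>0$ and the scheme incurs error $\varepsilon$, then for every $t$,*

$$E\big[D[\sigma_t\|\tilde\sigma_t]\big]\le\varepsilon/\gamma,$$

*where the expectation is over the responses of the true process.*

**Proof** Call the left side $e_t$. We have $e_0\le\varepsilon\le\varepsilon/\gamma$. Suppose $e_t\le\varepsilon/\gamma$, and fix the responses through time $t$.

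The priors $\sigma_tT$ and $\tilde\sigma_tT$ induce two joint laws for the next state and response. They use the same observation model, so the relative entropy between these laws is $D[\sigma_tT\|\tilde\sigma_tT]$. Now apply the chain rule with the response first, and drop the response term. Averaged over the next response, $D[\sigma_{t+1}\|\hat\sigma_{t+1}]$ is therefore at most

$$D[\sigma_tT\|\tilde\sigma_tT]\le(1-\gamma)\,D[\sigma_t\|\tilde\sigma_t],$$

by Theorem 2 or Theorem 3. Hence $e_{t+1}\le(1-\gamma)e_t+\varepsilon\le\varepsilon/\gamma$. ∎

## 6 Conclusion and extensions

We have proved the contraction theorem by choosing a common point of finitely many intervals and applying Jensen's inequality once. Lemma 1 is an instance of Helly's theorem on the line. To our knowledge, it has not been used for this purpose before.

The closest earlier argument is that of Boyen and Koller, from whom we take the idea of writing $Q=R+S$ with row sums $\gamma$ and $1-\gamma$. That idea in turn adapts Doeblin's classical minorization argument (see [11, Remark 3.2]). Their Lemma 2, stated without proof in [2], requires the vector identity $\varphi R=\psi R$, which is one equation for each ulterior state. They use it to build a two-stage process, to which they apply the data processing inequality. We need only one scalar identity, which is why intervals suffice. Our matrix $R$ generally does not satisfy their lemma: in the example of Section 3, it fails to do so whenever $\varphi_2\ne\psi_2$.

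The short proof given by Raginsky [11, Theorem 3.1] writes the divergence as an integral of statistical informations. It then contracts each of them using a lemma on signed measures from [5]. A variant integrates hockey-stick divergences instead [1]. This route needs both a representation theorem and a separate contraction theorem for the integrand. We work with relative entropy directly and need neither.

Ordentlich and Polyanskiy [9] use joint convexity and an extreme point argument to reduce the problem to distributions on two states. Two rows do have a common portion, so Doeblin's argument and data processing then finish the proof. Their reduction, like our lemma, passes from pairs of rows to all rows. Ours does so without varying the distributions, and one Jensen step replaces both the convexity argument and data processing.

Caputo, Münch and Salez [3] obtain the case of stationary $\psi$ from a more general theorem on curvature. Their proof analyzes optimizers of the entropy ratio, with a separate spectral argument near $\varphi=\psi$.

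The proofs in [5, 9, 11] cover every $f$-divergence $D_f[\varphi\|\psi]=\sum_i\psi_if(\varphi_i/\psi_i)$, where $f$ is convex and $f(1)=0$. Our method extends to these as well. For strictly positive distributions, put $x_i=\varphi_i/\psi_i$, and let $\ell_j$ be a supporting line of $f$ at $t_j$. Apply Lemma 1 with $s_j$ equal to the slope of $\ell_j$. Then

$$\sum_{i,j}\psi_iR_{ij}\big(\ell_j(x_i)-\ell_j(1)\big)=c\sum_i(\varphi_i-\psi_i)=0.$$

Since each $\ell_j$ is affine and lies below $f$, it follows that

$$
\begin{aligned}
D_f[\varphi'\|\psi']&=\sum_{i,j}\psi_iQ_{ij}\,\ell_j(x_i)\\
&=\sum_{i,j}\psi_iR_{ij}\,\ell_j(1)+\sum_{i,j}\psi_iS_{ij}\,\ell_j(x_i)\;\le\;(1-\gamma_Q)\,D_f[\varphi\|\psi].
\end{aligned}
$$
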